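# On the Critical Temperature of Bayesian Additive Regression Trees: An Asymptotic Analysis of Tempered Backfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the temperature is a natural remedy for the slow mixing of Bayesian Additive Regression Trees (BART). Tan, Ronen, Saarinen and Yu (2024) justified it for a sampler that integrates out all leaf parameters, whose target still concentrates on the smallest models that fit. In their experiments, they tempered the acceptance probability of the usual backfitting sampler, which conditions on the leaf parameters of the other trees. We ask what this second chain samples. In the same large-sample setting with discrete covariates, we show that it can lose its regularization entirely. For every temperature $T>1$ and every regression function, if the number of trees $m$ is large enough, then almost all iterations have every tree grown down to single covariate values. This holds even for a chain started from the intended target. The output is then asymptotically the vector of unpooled cell means, whose squared error can exceed that of the posterior mean by a factor exponential in the dimension. A temperature of $1+O(1/m)$ suffices. For a single irrelevant binary feature, we prove a sharp transition at $T=m/(m-1)$, which is about $1.005$ for the default of 200 trees.

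## 1 Introduction

### 1.1 Two tempered samplers

BART (Chipman et al., 2010) models a regression function as a sum of $m$ trees. It is fitted by Bayesian backfitting: one tree is updated at a time, given the structures and leaf parameters of the others.

Tan et al. (2024) analyzed a *marginalized* version of this sampler, with all leaf parameters integrated out. They proved that its convergence time can grow with the sample size $n$. Among their remedies are using more trees and raising the marginal likelihood to a power $1/T$. They showed that tempering speeds up mixing for additive functions, and that the tempered target still concentrates on the optimal ensembles (their Theorem 7.3 and Proposition 7.4).

The marginalized sampler is expensive. Their temperature experiment (Section 9.2) uses backfitting, with the acceptance probability for tree structures tempered and the leaf draws unchanged. At $T=1$, the two samplers have the same invariant law. For $T>1$ and $m\ge2$, they need not, and the long-run behavior of the chain that is actually run has to be determined separately.

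### 1.2 Prior theoretical work

Ronen et al. (2022) and Kim and Ročková (2023) obtained mixing bounds for a single tree. Tempering was applied to single-tree models by Angelopoulos and Cussens (2005) and Gramacy et al. (2010). The issue studied here does not arise for one tree, since there are no other leaf parameters to condition on.

It is known that altering a step of a partially collapsed Gibbs sampler can change its invariant law (van Dyk and Jiao, 2015). That observation does not say whether the change matters. Here, each useless split is still accepted with probability tending to zero, so one might expect no harm. We know of no earlier analysis of this chain.

### 1.3 Main contributions

- *Saturation at every temperature.* We prove that all trees become fully grown once $m(1-1/T)$ exceeds a constant depending only on the covariate distribution (Theorem 4.2). Thus the two remedies, more trees and a higher temperature, conflict under backfitting.
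- *Saturation in short runs.* For $T>2$, with one feature or with many trees, saturation takes only about $n^{2/T}$ updates (Theorem 4.1).
- *Consequences for estimation.* Under either condition, the output has the limiting error of a model with one parameter per covariate value (Corollary 4.3).
- *A sharp threshold.* For one irrelevant binary feature, the fraction of iterations that use it tends to zero for $1<T<m/(m-1)$ and to one for $T>m/(m-1)$ (Theorem 4.4).

## 2 Generative model and Bayesian model

### 2.1 Generative model

Let $\mathcal X=\{1,\dots,B\}^d$ and $q=B^d\ge2$. We observe $n$ independent pairs with $\mathbf x_i\sim\nu$ and $y_i=f^*(\mathbf x_i)+\epsilon_i$. We assume $\nu_{\min}=\min_{\mathbf x}\nu(\mathbf x)>0$. The noise is i.i.d., centered, independent of the covariates, and has variance $\sigma_0^2$. All parameters except $n$ are fixed.

### 2.2 Bayesian model

A tree structure $\mathfrak T$ partitions $\mathcal X$ into $|\mathfrak T|$ nonempty leaves by recursive axis-aligned splits. Let $V_{\mathfrak T}$ be the space of functions constant on its leaves. For a tree structure ensemble (TSE) $\mathfrak E=(\mathfrak T_1,\dots,\mathfrak T_m)$, put
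$$\mathcal F(\mathfrak E)=V_{\mathfrak T_1}+\dots+V_{\mathfrak T_m},\qquad \operatorname{df}(\mathfrak E)=\dim\mathcal F(\mathfrak E).$$
Call $\mathfrak E$ *unbiased* if $f^*\in\mathcal F(\mathfrak E)$. Let $\dim_m(f^*)$ be the least df of an unbiased TSE, and OPT the set of unbiased TSEs attaining it. A tree or TSE is *complete* if all its leaves are single points.

The model is $y_i=\sum_jg_j(\mathbf x_i)+\mathcal N(0,\sigma^2)$ with $g_j\in V_{\mathfrak T_j}$. The structures have independent priors $p(\mathfrak T)>0$, and the leaf values are independent $\mathcal N(0,\sigma^2/\lambda)$.

The *tempered posterior* is proportional to $p(\mathfrak E)p(\mathbf y\mid\mathfrak E)^{1/T}$. Up to factors bounded in probability, unbiased TSEs have marginal likelihoods proportional to $n^{-\operatorname{df}/2}$, and biased ones are exponentially less likely (Tan et al., Propositions 4.1 and 4.2). Hence the tempered posterior concentrates on OPT for each fixed $T$.

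### 2.3 Normalization

Let $n_{\mathbf x}$ and $\bar y(\mathbf x)$ be the count and mean response at $\mathbf x$. Give $H=\mathbb R^{\mathcal X}$ the inner product
$$\langle f,g\rangle=\sigma^{-2}\sum_{\mathbf x}n_{\mathbf x}f(\mathbf x)g(\mathbf x),$$
with norm $|\cdot|$. Sampling errors have norm of order 1, and fixed functions have norm of order $\sqrt n$. We fix $C_0$ and assume
$$|n_{\mathbf x}-n\nu(\mathbf x)|\le C_0\sqrt n\quad\text{for all }\mathbf x,\qquad |\bar y-f^*|\le C_0 .$$
This has probability arbitrarily close to one for large $C_0$. Our theorems are uniform over such data, and $P,E$ refer to the sampler.

## 3 The tempered backfitting sampler

A state consists of $\mathfrak E$ and $g=(g_1,\dots,g_m)$. Its residual is $r=\bar y-\sum_jg_j$. The proposal kernel $Q$ does not depend on $n$. It gives positive probability to each grow move, each prune move, and staying put, and to nothing else. One step is as follows.

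1. Choose $j$ uniformly, and set $u=r+g_j$.
2. Propose $\mathfrak T'\sim Q(\mathfrak T_j,\cdot)$, and accept with probability
$$\min\left\{1,\ \frac{Q(\mathfrak T',\mathfrak T_j)p(\mathfrak T')}{Q(\mathfrak T_j,\mathfrak T')p(\mathfrak T_j)}\left(\frac{p(u\mid\mathfrak T')}{p(u\mid\mathfrak T_j)}\right)^{1/T}\right\},$$
where $p(u\mid\mathfrak T)$ is the single-tree marginal likelihood of the partial residuals.
3. Redraw $g_j$ from its ordinary Gaussian conditional posterior.

Throughout, $m\ge2$ and $T>1$. Write
$$L=\log n,\quad \ell=n^{1/(2T)},\quad s=1-1/T,\quad U_j=\lambda|g_j|^2/n,\quad U=\sum_jU_j .$$

We start the chain from any *warm* state, meaning $|r|\le L$ and $U\le\sqrt L$. A TSE drawn from the posterior or the tempered posterior, with leaf values from their conditional posterior, is warm with probability tending to one. For constant $f^*$, so is the state one step after the usual initialization at trivial trees.

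## 4 Saturation of the tempered sampler

Consider a run of $N=\lceil n^\gamma\rceil$ steps, with $\gamma$ fixed. A property holds *for almost all iterations* if the expected fraction of times $t<N$ at which it fails is $O(n^{-c})$ for some $c>0$.

### 4.1 General regression functions

**Theorem 4.1 (Saturation in short runs).** *Let $f^*$ be arbitrary and put $a=q-\dim_m(f^*)+1$. If $d=1$ or $m\ge q^2$, one may instead take $a=2$. If $T>a$ and $\gamma>a/T$, then the TSE is complete for almost all iterations.*

For instance, when $a=2$ and $T=3$, a run of $n^{0.7}$ steps is already saturated. Longer runs saturate at much lower temperatures.

**Theorem 4.2 (Saturation at every temperature).** *Let $f^*$ be arbitrary. If*
$$m(1-1/T)\ge 32q^3/\nu_{\min}$$
*and $\gamma\ge q^2+1$, then the TSE is complete for almost all iterations.*

Tree structures are not identifiable, so we also record the effect on the fitted function.

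**Corollary 4.3 (Loss of regularization).** *Under either theorem, let $\hat f$ be the average of $\sum_jg_j$ over the run. Then $|\hat f-\bar y|\to0$ in probability. Over the randomness of both data and sampler,*
$$n\|\hat f-f^*\|^2_{L^2(\nu)}\ \Rightarrow\ \sigma_0^2\chi^2_{B^d}.$$

For comparison, let $f^*(\mathbf x)=\mathbf 1\{x_1>1\}$. Every TSE in OPT then has $\mathcal F=\operatorname{span}(1,f^*)$. The corresponding limit for the posterior mean, tempered or not, is $\sigma_0^2\chi_2^2$, whatever the value of $d$.

### 4.2 The critical temperature

**Theorem 4.4 (Sharp threshold).** *Let $\mathcal X=\{1,2\}$, let $\nu$ be uniform, and let $f^*$ be constant. For every $m\ge2$ and every sufficiently large $\gamma$:*

*(a) if $1<T<m/(m-1)$, then no tree splits, for almost all iterations;*

*(b) if $T>m/(m-1)$, then some tree splits, for almost all iterations.*

Part (a) shows that the order $1/m$ in Theorem 4.2 is optimal. With $m=2$, it also shows that the condition $T>2$ for $d=1$ in Theorem 4.1 cannot be weakened in general.

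## 5 Saturation via redundant splits

We first give the heuristic behind the threshold. A split that does not improve the fit is accepted with probability about $1/\ell$. If it adds a degree of freedom, the data pin its coefficient near zero, and it is soon pruned.

Suppose instead that the split is *redundant*, so that it leaves df unchanged. Other trees can now offset its coefficient, which performs a random walk with unit steps over a range of order $\sqrt n$. The split can be pruned only when this walk is near zero, so its mean lifetime is about $\sqrt n$. The odds of its presence are therefore about $\sqrt n/\ell$. At $T=1$, birth rate and lifetime cancel. At $T>1$, redundancy is rewarded.

A useless split shared by all $m$ trees pays the penalty once and collects the reward $m-1$ times. Its odds are about
$$\ell^{-1}(\sqrt n/\ell)^{m-1}=n^{(m-1)/2-m/(2T)},$$
which diverges exactly when $T>m/(m-1)$.

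We have no detailed balance relation with which to prove this. Instead, we project the leaf values onto the affine space of exact decompositions of $f^*$. Between changes of structure, the projection is nearly a martingale. We use test functions with gradients tangent to these spaces, for which changes of structure have no first-order effect (Appendix B). This shows that the chain seldom lacks a cheap redundant split (Appendix C), and Theorem 4.1 follows. For Theorem 4.2, we show that saturation takes at most $n^{C(q)}$ steps to reach, but lasts longer as $m$ grows. To lose it, the chain must approach a set of codimension at least $m-1$.

Several tools are borrowed. Diffusion along a posterior ridge appears in Beskos et al. (2018), and power test functions go back to Lamperti (1960). Lemma B.2 is an elementary version of the compatible tubular neighborhoods of Mather (2012). The ball comparison in Appendix E is modeled on the monotonicity formula of Allard (1972).

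## 6 Theoretical limitations and future work

- *The general threshold.* We identify the exact threshold only in Theorem 4.4. We conjecture that $T>m/(m-1)$ always implies saturation. The constant in Theorem 4.2 is too large to cover $m=200$.
- *The sampler.* Like Tan et al., we use discrete covariates, a fixed $\sigma^2$ and a random scan. We omit change and swap moves, and do not treat temperature schedules.
- *The time horizon.* We study runs of polynomial length from warm starts. We do not identify the exact stationary law, or analyze burn-in from trivial trees for nonconstant $f^*$.
- *Finite samples.* The results are asymptotic, and we report no simulations. They do not contradict the finite-sample gains observed by Tan et al.

One can restore a known target by replacing $\sigma^2$ with $T\sigma^2$ in the likelihood in both steps 2 and 3. However, the penalty per degree of freedom then remains of order $n^{-1/2}$. It would be useful to find a sampler that reduces this penalty at the cost of a backfitting step, without rewarding redundancy.

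## Appendix A: Preliminaries

Constants $c,C>0$ may depend on anything except $n$, and $\tilde O$ also hides powers of $L$. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. Runs have polynomial length, so we discard exceptional events of probability $n^{-\omega(1)}$, including in conditional statements. The constant $\delta>0$ is chosen last and is small. Constants in $O(\delta)$ do not depend on it. We ignore the rounding of time intervals.

### A.1 One step

Let $\Pi_{\mathfrak T}$ project onto $V_{\mathfrak T}$. Let $\Lambda_{\mathfrak T}$ multiply by $\lambda/n_{\rm leaf}$ on each leaf, and put $S=(I+\Lambda)^{-1}\Pi$. Then
$$p(u\mid\mathfrak T)\propto e^{\langle u,Su\rangle/2}\prod_{\rm leaves}(1+n_{\rm leaf}/\lambda)^{-1/2},$$
and step 3 returns $Su+S^{1/2}\xi$, with $\xi$ standard Gaussian in $H$.

If $\mathfrak T'$ adds one split to $\mathfrak T$, the split's *contrast* $\psi$ is a unit vector in $V_{\mathfrak T'}$ orthogonal to $V_{\mathfrak T}$. Its *coefficient* in tree $j$ is $\langle\psi,g_j\rangle$. A split is *terminal* if both its children are leaves. With $z=\langle\psi,u\rangle$,
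$$2\log\frac{p(u\mid\mathfrak T')}{p(u\mid\mathfrak T)}=-L+z^2-\Delta+O(1),\qquad \Delta=\langle u,(\Pi'-S')u\rangle-\langle u,(\Pi-S)u\rangle.\tag{1}$$
On each leaf, $\Pi-S$ averages and multiplies by $\lambda/(n_{\rm leaf}+\lambda)$. Jensen's inequality gives $0\le\Delta\le\lambda|u|^2/\min n_{\mathbf x}$.

Call a state *regular* if $|r|\le L^4$ and $U\le L^2$. Its TSE is unbiased, since otherwise $|r|\ge c\sqrt n$. Hence $|r-\Pi_{\mathcal F}r|\le C_0$. Also $\Delta\le U_j/\nu_{\min}+o(1)$. Put
$$\ell_j=\ell\exp\{U_j/(2T\nu_{\min})\}.$$
By (1), the acceptance probabilities satisfy
$$c/\ell_j\le\alpha_{\rm grow}\le Ce^{z^2/2T}/\ell,\qquad \alpha_{\rm prune}\le Ce^{(L+U/\nu_{\min}-z^2)/2T},\tag{2}$$
and $\alpha_{\rm prune}=1$ if $z^2\le L/2$. For a grow, $z=\langle\psi,r\rangle$.

The *frozen chain* uses the same indices and noise but rejects every proposal. Its increment is
$$g_j'-g_j=\Pi_j(r+\xi)-\Lambda_jg_j+\tilde O(1/n),\qquad \Lambda_jg_j=\tilde O(n^{-1/2}).\tag{3}$$

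In the actual chain, w.o.p. $|\xi|\le L$ and every accepted prune has $|z|\le CL$. Hence $|r'|\le|(I-\Pi_j)r|+CL$. Since $\sum_j\Pi_j\succeq c\,\Pi_{\mathcal F}$, some $j$ satisfies $|(I-\Pi_j)r|\le(1-c)|r|+C_0$. Such an index is chosen w.o.p. in every $L^2$ steps. Thus, from a warm start, $|r|\le CL^3$ for as long as $U\le L^2$. Lemma B.3 shows that $U\le L^2$ persists w.o.p. We therefore consider only regular states.

### A.2 Changes of structure are rare

**Lemma A.1.** *(a) W.o.p., the next $\ell$ steps contain $\tilde O(1)$ changes of structure.*

*(b) Uniformly over $h\le\ell$ and TSEs $\mathfrak E$, with $\mathcal F=\mathcal F(\mathfrak E)$,*
$$E\sum_{t<h}M_t=\tilde O(1),\qquad M_t=\mathbf 1\{\mathfrak E_t=\mathfrak E\}\big((\Pi_{\mathcal F}r_t)^{\otimes2}-\Pi_{\mathcal F}\big).$$

*Proof.* (a) By (3), for $O(\ell)$ steps the frozen residual is
$$r_t=W_tr_0+\zeta_t+\tilde O(\ell/\sqrt n).$$
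Here $W_t$ is the product of the operators $I-\Pi_j$ used so far. Given the indices, $\zeta_t$ is centered Gaussian with covariance $I-W_tW_t^*\preceq I$.

Call $C\log L$ cyclic sweeps of "stay" proposals a *rest*. A rest has probability at least $L^{-C}$. Each sweep strictly contracts $\mathcal F$, so $|W_tr_0|\le C_0+1$ at all times after a rest. Since $T>1$, it follows that $Ee^{z^2/2T}\le C$ for each later grow proposal. By (2), with probability at least $1/2$, either nothing changes for $c\ell$ steps or the first change is a prune.

After a prune, rest again. At most $mq$ prunes can occur in a row. So, from any state, the next $c\ell$ steps contain no grow with probability at least $L^{-C}$. Applying this after each grow gives a geometric tail for the number of grows. The number of prunes exceeds the number of grows by at most $mq$.

(b) By (3), a frozen step has $E[M_{t+1}\mid\text{past}]=\mathcal SM_t+\tilde O(n^{-1/2})$, where
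$$\mathcal SM=m^{-1}\sum_j(I-\Pi_j)M(I-\Pi_j).$$
Each change contributes an error $\tilde O(1)$. Summing and using (a) gives $(I-\mathcal S)E\sum M_t=\tilde O(1)$. On operators on $\mathcal F$, the map $\mathcal S$ is a strict contraction in Hilbert–Schmidt norm, because $\sum_j\Pi_j\succeq c\,\Pi_{\mathcal F}$. ∎

## Appendix B: Test functions

The *flat* of an unbiased TSE is
$$\mathcal A(\mathfrak E)=\Big\{x\in\prod_jV_{\mathfrak T_j}:\sum_jx_j=f^*\Big\}\subset H^m .$$
Its direction space $K(\mathfrak E)$ has dimension $\sum_j|\mathfrak T_j|-\operatorname{df}(\mathfrak E)$. The flats form a finite family that does not depend on $n$, and the norms $|\cdot|/\sqrt n$ are uniformly equivalent. Linear algebra therefore gives:

**(F)** If a point is within $\rho\le c\sqrt n$ of each of several flats, then they intersect, and the point is within $C\rho$ of their intersection.

Let $X_t$ be the orthogonal projection of $g_t$ onto $\mathcal A(\mathfrak E_t)$. Then $|X_t-g_t|\le C(1+|r_t|)$ and $|X_{t+1}-X_t|=\tilde O(1)$.

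A smooth function $\Phi$ is *admissible* for $\mathfrak E$ if $\nabla\Phi\in K(\mathfrak E)$ on $\mathcal A(\mathfrak E)$. Smooth functions of the distance to an affine subspace of $\mathcal A(\mathfrak E)$ are examples. Let $\Delta_{\mathfrak E}$ be the Laplacian along $K(\mathfrak E)$, and define
$$\mathcal L_{\mathfrak E}\Phi(x)=\Delta_{\mathfrak E}\Phi(x)-\sum_j\langle\Lambda_jx_j,\nabla_j\Phi(x)\rangle .$$

**Lemma B.1 (Averaged generator).** *Let $b$ be a sufficiently large fixed power of $L$, and let $b^3\le\rho\le\sqrt n$. Suppose that, on the ball $B(X_0,b^2)$, $\Phi$ is admissible for all TSEs that can occur and $|D^i\Phi|\le M\rho^{-i}$ for $i=1,2,3$. Then:*

*(a) $\Phi(X_1)-\Phi(X_0)$ is a centered variable of size $\tilde O(M/\rho)$ plus a remainder $\tilde O(M/\rho^2)$;*

*(b) over a block of $b$ steps,*
$$E[\Phi(X_b)-\Phi(X_0)]=\frac1mE\sum_{t<b}\mathcal L_{\mathfrak E_t}\Phi(X_t)+O\Big(\frac{bM}{L^{10}\rho^2}\Big).$$

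*Proof.* The powers hidden by $\tilde O$ in this proof do not depend on $b$. Let $P_K$ project onto $K(\mathfrak E_t)$, and let $\iota_j$ embed $H$ as the $j$th coordinate. By (3), a frozen step moves $X$ by
$$P_K\iota_j(r+\xi-\Lambda_jX_j)+\tilde O(1/n).\tag{4}$$
The vector $P_K\iota_j(r+\xi)$ is centered, because $(r,\dots,r)\perp K$. The first-order Taylor term thus gives the centered variable and the drift part of $\mathcal L/m$.

Next compare a step that changes the structure with the frozen step using the same noise. The two values of $g$ differ by a multiple of $\iota_j\psi$, up to $\tilde O(n^{-1/2})$. This direction is orthogonal to the flat of the smaller TSE. So the two values of $X$ have the same projection onto that flat, up to $\tilde O(n^{-1/2})$, and both lie within $\tilde O(1)$ of it. By admissibility, their values of $\Phi$ differ by $\tilde O(M/\rho^2)$. This proves (a). By Lemma A.1(a), changes contribute $\tilde O(M/\rho^2)$ to an entire block.

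In the second-order terms, replace $D^2\Phi(X_t)$ by $D^2\Phi(X_0)$, at total cost $\tilde O(b^2M/\rho^3)$. Lemma A.1(b) lets us replace $(\Pi_{\mathcal F}r)^{\otimes2}$ by $\Pi_{\mathcal F}$, at total cost $\tilde O(M/\rho^2)$. The residual and the noise then each contribute $\Delta_{\mathfrak E}\Phi/(2m)$. All remaining errors total $\tilde O(M/\rho^2)$. Taking $b$ large gives (b). ∎

Fix a smooth cutoff $\chi\ge0$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$.

**Lemma B.2 (Admissible approximation).** *Let $f$ be linear with unit gradient and $\rho\le\sqrt n$, or let $f(x)=|x|^2/\sqrt n$ and $\rho=\sqrt n$. There is a function $\tilde f$, admissible for every unbiased TSE, with $|D^i(\tilde f-f)|\le C\rho^{1-i}$ for $0\le i\le3$.*

*Proof.* List the nonempty intersections $A$ of flats by increasing dimension, and let $\pi_A$ be projection onto $A$. For each $A$ in turn, replace the current function $h$ by
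$$h(x)+\chi\big(\operatorname{dist}(x,A)/(\eta_A\rho)\big)\,[h(\pi_Ax)-h(x)],$$
where the constants $\eta_A$ decrease sufficiently fast. Afterwards $h=h\circ\pi_A$ within distance $c\rho$ of $A$.

This step leaves $h$ unchanged near each earlier $A'$. Indeed, by (F), a point near both $A$ and $A'$ is near $A\cap A'$, which has already been treated. The points $x$ and $\pi_Ax$ have the same projection onto $A\cap A'$, so the bracket vanishes. The final function is therefore admissible.

For the bounds, put $v=x-\pi_Ax$. The difference $f(\pi_Ax)-f(x)$ is linear in $v$ in the first case. In the second, it equals $-(|v|^2+2\langle\pi_A0,v\rangle)/\sqrt n$, with $|\pi_A0|=O(\sqrt n)$. The bounds follow by induction over the list. ∎

**Lemma B.3.** *(a) For $h\le n$, w.o.p. $|X_{t+h}-X_t|=\tilde O(\sqrt h)$.*

*(b) For $0<\theta<1/2$, $Ee^{\theta U_t}\le Ce^{\theta U_0}$, where $U_t$ is the value of $U$ at time $t$.*

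*Proof.* For (a), apply Lemma B.1(a) and Azuma's inequality to the admissible approximations of the coordinates, with $\rho=\max(\sqrt h,b^3)$.

For (b), take the second function in Lemma B.2 and set $\Phi=\exp(\theta\lambda\tilde f/\sqrt n)\asymp e^{\theta U}$. Since $\Lambda_j\succeq\lambda/n$,
$$\mathcal L\Phi/\Phi\le\frac\lambda n\big[-(2\theta-4\theta^2)U+O(1+\sqrt U)\big].$$
Lemma B.1(b), with $\rho=\sqrt n$ and $M=CL^3\Phi(X_0)$, gives
$$E\Phi(X_b)\le(1-cb/n)\Phi(X_0)+Cb/n .$$
Iterate, killing the chain after any block in which it becomes irregular. This proves (b). From a warm start, Markov's inequality shows that $U$ exceeds $L^2$ with probability at most $e^{-cL^2}$ per block, as claimed in A.1. ∎

## Appendix C: Escape from a flat

For $n^c\le\rho\le n^{1/2-c}$, the *$\rho$-skeleton* of a state keeps the splits whose coefficients have magnitude at least $\rho$, together with their ancestors. Removing the other splits changes $g$ by $O(\rho)=o(\sqrt n)$. So the skeleton is unbiased, and $X$ is within $C\rho$ of its flat.

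An unbiased TSE $\mathfrak E_0$ is *protected* if the current TSE is obtained from it by zero or more grows, and the terminal splits of $\mathfrak E_0$ have coefficients of magnitude at least a fixed positive power of $n$. By (2), its splits are then w.o.p. not pruned. By Lemma B.3(a), a $\rho$-skeleton stays protected for $\rho^2/L^C$ steps. In that time $X$ moves by $o(\rho)$, and each $U_j$ changes by $o(1)$.

An *enlargement* of $\mathfrak E_0$ is a sequence of grows that increases $\dim K$. Its *cost* is the product, over these grows, of $\ell_j$ for the tree $j$ being grown. Put $R=b^3$ and $Y_t=\operatorname{dist}(X_t,\mathcal A(\mathfrak E_0))$.

**Lemma C.1 (Leaving the pruning zone).** *Suppose $U=O(L)$, and $\mathfrak E_0$ is protected and has an enlargement of cost at most $w$. With probability at least $n^{-o(1)}/w$, we have $Y\ge3R$ within $\tilde O(1)$ steps.*

*Proof.* Repeatedly prune terminal splits whose coefficient vanishes identically on the current flat, resting before each prune. These prunes leave the flat unchanged. They have $z=O(1+|r|)$, so each costs a factor $L^{-C}$ in probability. If we arrive at $\mathfrak E_0$, perform the enlargement, at a cost $c/w$, and prune in the same way again. Finish with a rest.

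We now have a TSE $\mathfrak E_1$ strictly containing $\mathfrak E_0$. The coefficients of its new terminal splits vanish on $\mathcal A(\mathfrak E_0)$, and define nonzero linear forms on $K(\mathfrak E_1)$. Choose a unit vector $v\in K(\mathfrak E_1)$ on which each form has magnitude at least $c$, and has the same sign as at $X$ whenever the latter is nonzero. This is possible because $X-\pi_{\mathcal A(\mathfrak E_0)}X$ lies in the closure of one of the finitely many chambers cut out by the forms.

Set $t_0=L^{0.7}$ and $\beta_t=\min(1,\sqrt{t_0/t})$. Change the law of the next $R^2$ steps by adding $\beta_tv_{j_t}$ to $\xi_t$, and by forcing "stay" in the first $t_0$ steps. The relative entropy of this change is $O(t_0+\sum\beta_t^2)=o(L)$.

Under the new law, the frozen chain has $|r_t|,|\xi_t|\le L^{0.1}$ throughout, with probability $1-o(1)$. This follows from the representation in Lemma A.1: the shifts add only $O(\log L)$ to $r$, since their accumulated effect contracts with probability at least $1/m$ per step. By (4) and Azuma's inequality, with probability $1-o(1)$,
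$$X_t-X_0=\frac vm\sum_{i<t}\beta_i+O(L^{0.2}\sqrt t)\qquad\text{for all }t\le R^2 .$$
For $t\ge t_0$, every new terminal coefficient thus has magnitude at least $cL^{0.35}\sqrt t\ge cL^{0.7}$. By (2), with probability $1-o(1)$ no proposal changes the structure, and then $Y\ge3R$ at the end.

An event of probability at least $1/2$ under a law at relative entropy $o(L)$ has original probability at least $e^{-o(L)}$. ∎

**Lemma C.2 (Escape).** *Suppose the hypotheses of Lemma C.1 hold until a stopping time $\tau'$. Let $n^c\le\rho'\le\rho\le n^{1/2-c}$, and let $\tau$ be the minimum of $\tau'$ and the first time $Y\ge\rho$. Then:*

*(a) $E\,\#\{t<\tau:Y_t\le\rho'\}\le n^{o(1)}(\rho'+w)\rho$;*

*(b) $P\{\tau\le n^{o(1)}\rho^2\}\ge n^{-o(1)}/(w\rho)$.*

*Proof.* Fix $\eta\in(0,1)$. When $Y>0$, we have $k=\dim K(\mathfrak E_t)-\dim K(\mathfrak E_0)\ge1$. For $R\le Y\le2\rho$,
$$\mathcal L\,Y^{1+\eta}=(1+\eta)(k-1+\eta+o(1))Y^{\eta-1}\ge cY^{\eta-1}.$$

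Start an excursion when $Y\ge3R$. End it at the first block end at which $Y\le2R$ or $\tau$ has occurred, and let $p$ be the conditional probability of the latter. Lemma B.1(b) and optional stopping give
$$c\,\rho'^{\,\eta-1}E\,\#\{\text{steps of the excursion with }Y\le\rho'\}\le p(2\rho)^{1+\eta}+(2R)^{1+\eta}-(3R)^{1+\eta}.$$
Hence $p\ge(2\rho)^{-1-\eta}$, and the expected count is at most $Cp\,\rho'^{\,1-\eta}\rho^{1+\eta}$.

The expected sum of $p$ over all excursions is at most one. So there are $O(\rho^{1+\eta})$ excursions in expectation. By Lemma C.1, each wait for the next excursion has mean at most $n^{o(1)}w$. Since $\eta$ is arbitrary, (a) follows.

Taking $\rho'=\rho$ shows that an excursion has mean length at most $Cp\rho^2$. With probability at least $p/2$, it therefore reaches $\tau$ within $2C\rho^2$ steps. Together with Lemma C.1, this gives (b). ∎

Given $\rho$, put $\rho_i=\rho n^{-i\delta}$ for $0\le i\le mq$, and assume these lie in $[n^c,n^{1/2-c}]$. A TSE has fewer than $mq$ splits. So every state has an $i<mq$ for which its $\rho_i$- and $\rho_{i+1}$-skeletons coincide. Call the state *unstable at scale $\rho$* if $U\le CL$ and some such skeleton has an enlargement of cost at most $\rho_{mq}$. Here $C$ is any fixed constant.

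**Proposition C.3.** *The expected fraction of the next $\rho^2$ states that are unstable at scale $\rho$ is at most $n^{-\delta+o(1)}$.*

*Proof.* Fix $i$ and the skeleton $\mathfrak E_0$; there are boundedly many choices. Divide time into intervals of length $h=\rho_i^2/L^C$. From the first unstable state of this type in an interval until the interval ends, $\mathfrak E_0$ is protected, the cost is at most $2\rho_{mq}$, and $Y<\rho_i$. Every state of this type has $Y\le C\rho_{i+1}$. Lemma C.2(a) bounds their expected number by $n^{o(1)}\rho_{i+1}\rho_i=n^{-\delta+o(1)}h$. ∎

## Appendix D: Proofs of Theorem 4.1 and Corollary 4.3

We claim that every incomplete unbiased TSE has an enlargement with at most $a$ grows. If $\operatorname{df}=q$, any grow will do. Otherwise:

- Each tree has at most df leaves, so at least $2(q-\operatorname{df})$ successive grows are available. Any $q-\operatorname{df}+1$ of them increase $\sum_j|\mathfrak T_j|-\operatorname{df}$.
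- If $m\ge q^2$, two trees share a leaf that is not a single point, since there are fewer than $q^2$ such boxes. Split it in the same way in both.
- If $d=1$, add to two trees a threshold that no tree uses.

Choose $a/T<\gamma'<\min(\gamma,1)$ and put $\rho=n^{\gamma'/2}$. When $U\le\delta L$, these enlargements cost at most $n^{a/(2T)+O(\delta)}$. For small $\delta$, every incomplete state with $U\le\delta L$ is therefore unstable at scale $\rho$. By Lemma B.3(b),
$$P\{U_t>\delta L\}\le n^{-\delta/4+o(1)}.\tag{5}$$
Proposition C.3 now proves Theorem 4.1. ∎

For the corollary, $r_{t+1}=-\xi_t+\tilde O(n^{-1/2})$ whenever $\mathfrak E_{t+1}$ is complete. The other steps have $r=\tilde O(1)$ and form an expected fraction $O(n^{-c})$. So the average residual tends to zero. The central limit theorem for the $q$ cell means gives the limit law. ∎

## Appendix E: Proof of Theorem 4.2

### E.1 Set-up

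The flat of a complete TSE has dimension $D=(m-1)q$. Let $Z$ be the union of the flats of TSEs with $\operatorname{df}<q$. Each has dimension at most $(m-1)\operatorname{df}\le D-m+1$.

Put $\rho=n^{1/2-s/6}$ and $\rho_-=n^{1/2-s/8}$. Call tree $j$ *light* if $U_j\le\nu_{\min}sL/2$, so that $\ell_j\le n^{1/2-s/4}$. Call a state *moderate* if $U\le\nu_{\min}smL/(4q)$. At most $m/(2q)$ trees of a moderate state are not light.

Suppose $\operatorname{dist}(X,Z)\ge\rho_-/2$. Then the skeletons in Proposition C.3 have $\operatorname{df}=q$, so every grow enlarges them. If also $U=O(L)$ and some light tree is incomplete, the state is unstable at scale $\rho$.

By Proposition C.3 and (5), it remains to count the *bad* states. These are the incomplete states with $U\le\delta L$ and $\operatorname{dist}(X,Z)<\rho_-/2$.

### E.2 Reaching a complete TSE

Start with $U\le\delta L$, and put $\tilde\rho_i=n^{1/2-(i+1)\delta}$. For $i=0,2,4,\dots$, let $\mathfrak E_0$ be the current $\tilde\rho_i$-skeleton, and stop if it is complete. Otherwise, require $Y$ to reach $\tilde\rho_{i+1}$ within $\tilde\rho_{i+1}^2n^\delta$ steps. The skeleton is protected during this time. On success, the new $\tilde\rho_{i+2}$-skeleton strictly contains $\mathfrak E_0$. There are thus fewer than $mq$ stages.

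If a single grow enlarges $\mathfrak E_0$, Lemma C.2(a) gives success with probability $1-o(1)$. If not, use an enlargement with at most $q$ grows from Appendix D. Lemma C.2(b) gives success with probability at least $n^{-(q+1)/2}$. In this second case the skeleton's df increases, so the case occurs at most $q-1$ times.

Hence, with probability at least $n^{-q^2/2}$, within $n$ steps we reach a state with $U\le2\delta L$ whose $\tilde\rho_{2mq}$-skeleton is complete.

### E.3 Staying away from $Z$

Restart the clock at such a state. We show that, with probability $1-o(1)$, no bad state occurs before $t_*=n^{q^2+1}$.

Put $\rho_+=\tilde\rho_{2mq}n^{-\delta}=n^{1/2-O(\delta)}$. The structure stays complete until $t_1=\rho_+^2n^\delta$. Divide time into *periods* of length $\rho^2$, in each of which $X$ moves by $o(\rho_-)$. Stop at the first period start at which the state is not moderate, or at which $t\ge t_1$ and $\operatorname{dist}(X,Z)<\rho_-$.

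By Lemma B.3(b) with $\theta=1/4$, the first kind of stop occurs before $t_*$ with probability at most
$$t_*n^{-\nu_{\min}sm/(16q)+O(\delta)}\le t_*n^{-2q^2+O(\delta)}=o(1).$$

In each period before the stop, the trees that are light at its start are complete for all but an expected fraction $o(1)$ of the steps, by E.1 and Proposition C.3. When they are complete,
$$k=\dim K(\mathfrak E_t)\ge D-m/2 .$$
Put $\alpha=D-m/2-3>0$.

*Step 1: Comparing concentric balls.* Fix $x\in H^m$ and a large constant $C_1$. Let $G(A)$ be the expected number of period starts with $X\in A$, counted from the first period start outside $B(x,C_1\rho_+)$ until just before the stop or $t_*$.

Suppose $\rho_-\le\rho'\le\rho''\le\rho_+$. Suppose also that $B(p,3\rho'')\subset B(x,C_1\rho_+)$, and that every flat meeting $B(p,3\rho'')$ contains $p$. We claim that
$$G(B(p,\rho'))\le C(\rho'/\rho'')^{\alpha+2}\,G(B(p,3\rho'')).\tag{6}$$
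We may assume $\rho'\le\rho''/2$. Writing $y$ for the distance to $p$, the function
$$\Phi=(\rho'^2+y^2)^{-\alpha/2}\chi(y/\rho'')$$
is admissible. For $y\le\rho''$,
$$\mathcal L\Phi=-\alpha(\rho'^2+y^2)^{-\alpha/2-1}\Big[k-\frac{(\alpha+2)y^2}{\rho'^2+y^2}+o(1)\Big].$$
The bracket is bounded, and is at least $1-o(1)$ when $k\ge D-m/2$. By Lemma B.1(b), the expected increment of $\Phi$ over a period is:

- at most $-c\rho^2(\rho'^2+y^2)^{-\alpha/2-1}$ if it starts with $y\le\rho''/2$;
- at most $C\rho^2(\rho'')^{-\alpha-2}$ if it starts with $\rho''/2<y\le3\rho''$;
- zero otherwise.

Since $\Phi$ is nonnegative and starts at zero, summing over periods proves (6).

*Step 2: Moving the center.* Begin with the ball $B(p,\rho')=B(x,3\rho_-)$. Let $\rho''$ be the minimum of $\rho_+$ and a quarter of the distance from $p$ to the nearest flat not containing $p$. Increase the radius to $3\max(\rho',\rho'')$, using (6) if $\rho''\ge\rho'$ and inclusion otherwise.

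If the radius is still below $\rho_+$, then (F) gives a point, within $C$ radii of $p$, that lies on that nearest flat and on every flat through $p$. Move the center there, and enlarge the radius by a constant factor so that the new ball contains the old one. Repeat until the radius is at least $\rho_+$.

The number of flats through the center increases in each round, so there are boundedly many rounds. For large $C_1$, all balls lie in $B(x,C_1\rho_+)$. Multiplying the inequalities gives
$$G(B(x,3\rho_-))\le Ct_*(\rho_-/\rho_+)^{\alpha+2}.\tag{7}$$

*Step 3: Covering $Z$.* While the structure is complete, Lemma B.1(b) applies to the squared distance from $X_0$, whose drift is at least $c$. So with probability $1-o(1)$, the chain leaves $B(X_0,3C_1\rho_+)$ before $t_1/2$. On this event the count defining $G$ begins well before $t_1$, for every $x$.

A stop of the second kind is preceded by a period start within $2\rho_-$ of $Z$. The regular part of this neighborhood is covered by $\tilde O((\sqrt n/\rho_-)^{D-m+1})$ balls of radius $3\rho_-$. By (7), such a stop has probability at most
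$$o(1)+t_*n^{-(s/8)(m/2-2)+O(\delta)}=o(1),$$
because the hypothesis gives $(s/8)(m/2-2)\ge2q^2$.

### E.4 Conclusion

In an interval of length $t_*$, list bad times successively, each being the first that is at least $n$ steps after the previous one. By E.2 and E.3, each listed time is the last with conditional probability at least $n^{-q^2/2}/2$. The interval therefore contains at most $2n^{1+q^2/2}$ bad times in expectation. This is a fraction $2n^{-q^2/2}$ of its length. ∎

## Appendix F: Proof of Theorem 4.4

### F.1 Set-up

Let $\psi$ be the only contrast, and $J$ the set of trees that split. Take $\mathfrak E_0$ to consist of trivial trees, so that it is always protected. With $c_j=\langle\psi,X_j\rangle$, we have $\sum_jc_j=0$ and $Y^2=\sum_jc_j^2$. If $|J|\le1$, then $Y=0$. Otherwise, with $k=|J|-1$,
$$\Delta_{\mathfrak E}\,\varphi(Y)=\varphi''(Y)+(k-1)\varphi'(Y)/Y.\tag{8}$$

Since $\nu$ is uniform, a grow has $\Delta=U_j+o(1)$ in (1). We may therefore use $\ell_j=\ell e^{U_j/2T}$ throughout Appendix C.

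### F.2 Below the threshold

*Step 1: Entries into $\{|J|\ge2\}$.* When $J=\emptyset$, we have $z=O(1)$, so a grow has probability $O(1/\ell)$. When $|J|=1$, the split tree has $z=O(1)$ and is pruned with probability at least $c$ per step.

On a visit to $\{|J|=1\}$ from $J=\emptyset$, the other trees see $z=-\langle\psi,\xi\rangle+\tilde O(n^{-1/2})$. Here $\xi$ is the noise from the last update of the split tree. By (2) and $T>1$, the visit leads to $|J|=2$ with probability $O(1/\ell)$. A visit from $|J|=2$ ends at $J=\emptyset$ with probability at least $c$.

In expectation, the run therefore spends $O(1+N/\ell)$ steps with $|J|=1$, and enters $\{|J|\ge2\}$ at most $O(1+N/\ell^2)$ times.

*Step 2: Small values of $Y$.* Put $\rho=\ell n^{-\delta}$ and $F=\sum_j|c_j|\asymp Y$. During a sojourn in $\{|J|\ge2\}$, call a step *rough* if the structure changes or if $|c_j|\le b$ for some $j\in J$.

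W.o.p., any $\ell$ steps contain $\tilde O(1)$ rough ones. To see this, suppose $|c_j|\le b$ and rest. In the frozen chain, $c_j$ is then, up to $o(1)$, a martingale with conditional variances at least $c$. With probability $1-o(1)$, its increments and the residual stay $O(L^{0.1})$ for $\tilde O(1)$ steps. By optional stopping, it changes sign within $\tilde O(1)$ steps with probability at least $c$, and at that moment a prune would be accepted. So some change occurs within $\tilde O(1)$ steps with probability at least $L^{-C}$. The assertion now follows from Lemma A.1(a).

If $|c_j|>b$ for all $j\in J$, then $F$ is locally linear and both signs occur among the $c_j$. By (4), its frozen increment has variance at least $c$ and mean $\tilde O(n^{-1/2})=o(1/\rho)$. Let $\Sigma$ be the expected sum of $e^{-F_t/\rho}$ over a sojourn. Apply Taylor's formula to the nonnegative concave function $\rho(1-e^{-F/\rho})$, which is $\tilde O(1)$ on entry. This gives
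$$\frac{c\Sigma}\rho\le\tilde O(1)\Big(1+E\sum_{t\text{ rough}}e^{-F_t/\rho}\Big)\le\tilde O(1)\Big(1+\frac\Sigma\ell\Big).$$
The second inequality holds because $F$ varies by $\tilde O(\sqrt\ell)=o(\rho)$ over $\ell$ steps.

Since $\rho/\ell=n^{-\delta}$, we get $\Sigma=\tilde O(\rho)$. A sojourn in progress at time zero contributes $O(\rho^2)$ by the same argument. For large $\gamma$, the expected fraction of steps with $|J|\ge2$ and $Y\le4\rho$ is thus $\tilde O(\rho/\ell^2)$.

*Step 3: Large values of $Y$.* Choose a nondecreasing $\varphi$ that vanishes on $[0,\rho]$, is smooth at scale $\rho$, and has $\varphi'(y)=y^{-(m-2+\delta)}$ for $y\ge2\rho$. On split trees, $\Lambda_j=(2\lambda/n)I+O(n^{-3/2})$. So the prior's drift on $Y$ is inward, up to $\tilde O(1/n)$. Since $k\le m-1$, (8) gives
$$\mathcal L\varphi\le-cY^{-(m-1+\delta)}\qquad\text{for }Y\ge2\rho .$$
For $Y\le4\rho$, we have $\mathcal L\varphi\le C\rho^{-(m-1+\delta)}$, and it vanishes for $Y\le\rho$.

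Sum Lemma B.1(b) over the run, using $Y=\tilde O(\sqrt n)$ and Step 2. The expected fraction of steps with $Y>4\rho$ is at most
$$\tilde O\big((\sqrt n/\rho)^{m-1+\delta}\rho/\ell^2\big)+n^C/N\le n^{(m-1)/2-m/(2T)+O(\delta)}+n^C/N .$$
The first exponent is negative when $T<m/(m-1)$ and $\delta$ is small. This proves (a).

### F.3 Above the threshold

The case $m=2$ follows from Theorem 4.1, so let $m\ge3$. Put $\rho_+=n^{1/2-\delta}$. The drift of $Y^2$ is at least $c$ on $[R,3\rho_+]$. So w.o.p. any stay in this range lasts $\tilde O(\rho_+^2)$ steps, and changes each $U_j$ by $o(1)$.

*Step 1: A supermartingale.* Start in this range with $U=O(L)$, and fix the $\ell_j$ at their initial values. Define
$$\kappa(y)=\max\big(1,\ \#\{j:\ell_j\le yn^{-(2m+2)\delta}\}-1\big).$$
Let $\tilde\kappa(y)$ be a smooth average of $\kappa$ over $[y/4,y/2]$, with a fixed weight function on the logarithmic scale. Set
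$$\varphi(y)=\int_y^{3\rho_+}\exp\Big(-\int_R^v(\tilde\kappa(v')-1-\delta)\frac{dv'}{v'}\Big)dv .$$
By (8),
$$\mathcal L\varphi=-\big(k-\tilde\kappa(Y)+\delta+o(1)\big)|\varphi'(Y)|/Y .$$

If $\kappa(Y)=1$, advance by one block, during which $k\ge1=\tilde\kappa$. Otherwise advance by $(Yn^{-\delta})^2$ steps. During these steps, every skeleton at a scale at most $Yn^{-\delta}$ contains a split, so splitting an unsplit tree enlarges it. Proposition C.3 then gives $k\ge\tilde\kappa$ for all but an expected fraction $o(1)$ of the steps. Hence $\varphi(Y)$, observed at these times, is a nonnegative supermartingale until $Y$ leaves $(2R,2\rho_+)$.

*Step 2: Ascents.* Suppose $U\le2\delta L$. Then $\tilde\kappa=m-1\ge2$ above $\ell n^{O(\delta)}$, so $\varphi(2R)\le\ell n^{O(\delta)}$. From $Y\ge3R$, the probability of reaching $2\rho_+$ before $R$ is at least
$$1-\varphi(3R)/\varphi(2R)\ge n^{-O(\delta)}/\ell .$$
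Two grows enlarge $\mathfrak E_0$. By Lemma C.1, from a state with $Y\le R$ and $U\le\delta L$, an ascent to $2\rho_+$ begins within $\tilde O(1)$ steps with probability at least $n^{-O(\delta)}\ell^{-3}$. Ascents alternate with descents from $2\rho_+$ to $R$. Therefore
$$E\,\#\{t<N:Y_t\le R,\ U_t\le\delta L\}\le n^{O(\delta)}\ell^3\,(1+E\,\#\text{descents}).\tag{9}$$

*Step 3: Descents.* An attempted descent begins when $Y$ falls to $\rho_+$ after reaching $2\rho_+$. It reaches $R$ before returning to $2\rho_+$ with probability at most
$$\frac{\varphi(\rho_+/2)}{\varphi(2R)}\le C\exp\Big(-\int_\ell^{\rho_+}(\tilde\kappa(y)-2-\delta)\frac{dy}y\Big)\le n^{O(\delta)}\Big(\frac\ell{\sqrt n}\Big)^{m-3}e^{U/2T}.$$
The last inequality holds because the integral is at least
$$\sum_j\log(\sqrt n/\ell_j)-3\log(\sqrt n/\ell)-O(\delta L).$$
If $U$ exceeds a large multiple of $L$, the final bound exceeds one, so it holds in that case too.

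By Lemma B.3(a), attempts are at least $\rho_+^2/L^C$ steps apart. Compare $U$ at each attempt with its value at the preceding point of a time grid with this spacing; the difference is $o(1)$. Lemma B.3(b) with $\theta=1/(2T)<1/2$ then gives, for $N\ge n$,
$$E\,\#\text{descents}\le n^{O(\delta)}(\ell/\sqrt n)^{m-3}N/n .$$
By (9) and (5), the expected fraction of steps with $Y\le R$ is at most
$$n^{m/(2T)-(m-1)/2+O(\delta)}+n^C/N+n^{-\delta/4+o(1)} .$$
This is $O(n^{-c})$ when $T>m/(m-1)$, $\delta$ is small and $\gamma$ is large. Since $Y>0$ requires a split, (b) follows. ∎
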